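# Robustness versus Invariance in ReLU Layers via Common Preimages

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can map two distant inputs to equal features (invariance) or to nearly equal features (robustness). We ask whether every robust pair of inputs lies close to an invariant pair. For one ReLU layer the answer is yes. Two inputs whose features differ by $\varepsilon$ can be moved into a common preimage with Euclidean displacement at most $\varepsilon/\sigma$, where $\sigma$ is the smallest *nonzero* singular value of the linearizations. The bound is sharp, needs no injectivity, and holds for every convex nondecreasing activation. For injective layers it gives the optimal universal lower Lipschitz bound $\sigma/\sqrt2$. We also determine which piecewise linear activations admit such a bound and show that two layers do not. Finally, for Gaussian layers the best constant is bounded when the layer is narrow or wide enough to be injective, and exponentially large in between.

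## 1 Introduction

To understand a network $F$, it helps to know which changes of its input it ignores. Behrmann et al. (2018) distinguish two ways in which a pair of inputs can be confused:

$$F(x)=F(x')\quad\text{(invariant pair)},\qquad \|F(x)-F(x')\|\le\varepsilon\quad\text{(robust pair)}.$$

They study the first through the polyhedral preimages of a ReLU layer, and the second through the smallest nonzero singular values of its linearizations. The second analysis is confined to one linear region, and they name the passage between regions as an open issue.

The two effects are related in one direction, since slightly disturbing an invariant pair gives a robust pair. We ask about the converse:

> Is every robust pair a slightly disturbed invariant pair, and do the local singular values say how slightly?

For a linear map this follows from the singular value decomposition. For a ReLU layer the invariant pairs form a nonconvex set, preimages jump as the output varies, and the two inputs may be separated by many regions of different ranks. We show that a bound of the linear kind holds nevertheless, with a loss of at most $\sqrt2$ in every dimension and at every width.

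### 1.1 Related Work and Contributions

Conditions for the injectivity of a ReLU layer are given by Bruna et al. (2014), Puthawala et al. (2022) and Haider et al. (2024). For an injective layer of width $m$, Puthawala et al. bound the lower Lipschitz constant from below by $\sigma/\sqrt{2m}$. The closest earlier result is due to Freeman and Haider (2025), who improve this to $\sigma/2$ and give layers for which the constant is $\sigma/\sqrt2$. These estimates do not apply once a layer has any invariance.

Hoffman (1952) bounds the distance to one fixed polyhedron by the residual of its inequalities. Here the polyhedron has to be found, and ReLU hides part of the residual. The work of Robinson (1981) gives some finite constant for pairs with sufficiently close features, but does not relate it to singular values. Our gradient flow argument follows the scheme of Bakry and Émery (1985) and Otto and Villani (2000), applied to a function with singular Hessians.

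For Gaussian weights, Xie (2026) established the injectivity threshold $\alpha_\star$ predicted by Maillard et al. (2023). Shmalo (2026) found the least singular value among all square row submatrices of a Gaussian matrix. We need such a submatrix among those that an input actually selects.

We prove the following.

- For every layer with a convex nondecreasing activation, we bound the distance to an invariant pair with the optimal constant. As a special case, this closes the gap between $1/2$ and $1/\sqrt2$ left by Freeman and Haider. Among piecewise linear activations, a uniform bound exists exactly for the monotone unbounded ones. (See Section 2.)
- For Gaussian ReLU layers, the best constant is exponentially large whenever the ratio of width to input dimension lies in $(1,\alpha_\star)$. The same happens for two narrow layers in succession, even when each has a bounded constant. (See Section 3.)

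### 1.2 Notation

- **Layer:** $f(x)=\phi(Ax+b)$, where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_i$. The pre-activations are $z_i(x)=\langle a_i,x\rangle+b_i$. A *preimage* is a nonempty set $f^{-1}(y)$.
- **Activation:** $\phi$ is nonconstant. It is either convex and nondecreasing, or continuous and piecewise linear with finitely many pieces.
- **Plateau:** a maximal closed interval of positive length on which $\phi$ is constant. We write $O$ for the complement of the plateaus, and $E$ for the countable set of kinks and plateau endpoints. The derivative $\phi'$ is continuous on $\mathbb R\setminus E$.
- **Regular input:** for a layer, an $x$ with all $z_i(x)\notin E$. For a deeper ReLU network, an $x$ near which the network is affine.
- **Local constant:** $\sigma(F)$ is the infimum, over regular $x$ with $DF(x)\neq0$, of the smallest nonzero singular value of $DF(x)$.

The matrix $A|_S$ consists of the rows indexed by $S$. For ReLU, $\sigma(f)$ is thus the smallest nonzero singular value of $A|_S$, minimized over the active sets $S=\{i:z_i(x)>0\}$ of regular inputs. Norms are Euclidean or spectral, and "w.h.p." means with probability tending to one.

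## 2 Common Preimages

### 2.1 Theoretical Analysis

We first measure how much robustness is left unexplained by invariance.

**Definition 1 (Excess robustness).** For a layer or network $F$, let

$$\rho(x,x')=\min_{F(u)=F(u')}\sqrt{\|x-u\|^2+\|x'-u'\|^2},\qquad
\gamma(F)=\sup_{F(x)\ne F(x')}\frac{\rho(x,x')}{\|F(x)-F(x')\|}.$$

Our main theorem treats any compact set of inputs at once. The proofs for this section are in Appendix A1.

**Theorem 2 (Common preimage).** *Let $\phi$ be convex and nondecreasing, and let $X\subset\mathbb R^n$ be compact and nonempty. Define $y\in\mathbb R^m$ by $y_i=\min_{x\in X}f_i(x)$. Then there is a single preimage $P$ of $f$ such that*

$$\sigma(f)\operatorname{dist}(x,P)\le\|f(x)-y\|\qquad\text{for all }x\in X.$$

The vector $y$ need not be an output of the layer. The proof obtains $P$ by minimizing a convex function adapted to $X$. The gradient of this function always lies in the row space of the local linearization, so its gradient flow is unaffected by the zero singular values.

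A bound in the opposite direction holds for local reasons.

**Lemma 3 (Local lower bound).** *Every layer and every ReLU network satisfies $\gamma(F)\ge 1/(\sqrt2\,\sigma(F))$, with $1/0=\infty$.*

For $X=\{x,x'\}$, the vectors $f(x)-y$ and $f(x')-y$ are the positive and negative parts of $f(x)-f(x')$. Their squared norms add up to $\|f(x)-f(x')\|^2$. This answers our question.

**Corollary 4 (Robust pairs are close to invariant pairs).** *If $\phi$ is convex and nondecreasing, then*

$$\frac1{\sqrt2\,\sigma(f)}\le\gamma(f)\le\frac1{\sigma(f)}.$$

Both constants are attained by ReLU layers (Section 2.2). If $f$ is injective, then $\rho(x,x')=\|x-x'\|/\sqrt2$, which gives the following.

**Corollary 5 (Optimal lower Lipschitz bound).** *If in addition $f$ is injective, then*

$$\|f(x)-f(x')\|\ge\frac{\sigma(f)}{\sqrt2}\,\|x-x'\|.$$

These results cover Leaky ReLU, the standard ELU and softplus with the same constant. Without convexity the answer depends on the activation.

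**Theorem 6 (Piecewise linear activations).** *Let $\phi$ be piecewise linear. The supremum of $\gamma(f)\sigma(f)$ over all $m,n,A,b$ is finite if and only if $\phi$ is monotone and unbounded. In that case the preimage $P$ containing $(x+x')/2$ satisfies*

$$\max\{\operatorname{dist}(x,P),\operatorname{dist}(x',P)\}\le\frac{C_\phi}{\sigma(f)}\|f(x)-f(x')\|,$$

*where $C_\phi$ depends only on $\phi$. For ReLU one can take $C_\phi=1$.*

Thus soft thresholding admits a uniform bound, while ReLU6, hard tanh and the absolute value do not. The idea of using the midpoint comes from Freeman and Haider (2025).

**Remark 7 (Priors on the input).** Suppose that $x$ and $x'$ satisfy linear inequalities, for instance $x,x'\in[0,1]^n$. Append the inequalities as ReLU neurons that vanish exactly where they hold. Theorem 6, applied to the enlarged layer with its own $\sigma$, gives an invariant pair that also satisfies them.

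### 2.2 Examples

**Both inputs have to move:** Let $f=\operatorname{ReLU}$ on $\mathbb R^2$, $x=(\varepsilon,-1)$ and $x'=(-1,\varepsilon)$. The features differ by $\sqrt2\varepsilon$, but each input is at distance more than $1$ from the preimage containing the other. Both are within $\varepsilon$ of a third preimage, the negative quadrant.

**The upper bound is attained:** The layer $f(x)=\operatorname{ReLU}(x,-x)$ is injective and has $\sigma=1$. For the inputs $\pm1$, both $\rho$ and the feature distance equal $\sqrt2$. Hence $\gamma=1$, and Corollary 5 is sharp. This is the simplest of Freeman and Haider's examples.

**The lower bound is attained:** The layer $f(x)=\operatorname{ReLU}(x+1,-3x,3x-3)$ has $\sigma=1$. Let $x'<x$. If $x'\ge-1$, the first feature changes by $x-x'$. Otherwise at least half of $[x',x]$ lies outside $[0,1]$, so the last two features change by at least $3(x-x')/(2\sqrt2)>x-x'$ in norm. Hence $\gamma=1/\sqrt2$.

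**No bound holds for two layers:** Put $h=\operatorname{ReLU}(x,x-1,-x)$ and

$$F(x)=\operatorname{ReLU}(h_2+h_3,\;h_1-h_2)=\begin{cases}(-x,0),&x\le0,\\(0,x),&0\le x\le1,\\(x-1,1),&x\ge1.\end{cases}$$

This network is injective, and each of its linearizations is an isometry. Yet $\|F(-t)-F(t+1)\|=1$ for every $t>0$. Thus $\sigma(F)=1$ and $\gamma(F)=\infty$.

## 3 Stability up to Invariance

### 3.1 Theoretical Analysis

The lower Lipschitz constant vanishes for every non-injective layer. In contrast, $\gamma$ is finite for all ReLU layers, so it allows us to compare different widths. We do so for Gaussian weights, with proofs in Appendix A2.

Let $A$ have independent $N(0,1/n)$ entries, let $b=0$, and let $m/n\to\alpha$ as $n\to\infty$. We use two results of Xie (2026).

- **(X1)** The least number of active neurons at a regular input, divided by $n$, converges in probability to a number $e(\alpha)$. There is $\alpha_\star\in[4,7)$, numerically about $6.698$, such that $e(\alpha)<1$ for $\alpha<\alpha_\star$ and $e(\alpha)>1$ for $\alpha>\alpha_\star$. (See Theorem 1.1, Section 3.4 and Lemma A.1 there.)
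- **(X2)** If $0<\eta\le1/8$ and $\alpha>1+\eta$, there is $s>0$ such that w.h.p. every submatrix of $\lceil(1+\eta)n\rceil$ rows has least singular value at least $s$. (See equation (A.5) there.)

For $\alpha>1$, let $H(\alpha)=\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1)$, so that $\binom mn=e^{nH(\alpha)+o(n)}$.

**Theorem 8 (Gaussian layers).** *Let $f(x)=\operatorname{ReLU}(Ax)$ and $\varepsilon>0$. The following hold w.h.p.*

**i)** *If $\alpha<1$, then $\gamma(f)\le(1-\sqrt\alpha)^{-1}+\varepsilon$.*

**ii)** *If $1<\alpha<2$, then $\left|\frac1n\ln\gamma(f)-H(\alpha)\right|\le\varepsilon$.*

**iii)** *If $2\le\alpha<\alpha_\star$, then*

$$\frac{\alpha_\star-\alpha}{\alpha_\star-1}\ln2-\varepsilon\le\frac1n\ln\gamma(f)\le H(\alpha)+\varepsilon.$$

**iv)** *If $\alpha>\alpha_\star$, then $\gamma(f)$ is at most a constant depending only on $\alpha$.*

Parts i) and iv) follow directly from Corollary 4 and known estimates. The main difficulty is iii). For $\alpha>2$ only an exponentially small fraction of index sets occur as active sets, and they depend on the same weights as the singular values. We separate the two by rotating a block of rows while keeping its null space fixed. The same argument applies to two layers.

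**Theorem 9 (Two narrow Gaussian layers).** *Let $F(x)=\operatorname{ReLU}(A^2\operatorname{ReLU}(A^1x))$ have independent $N(0,1/n)$ weights and widths $n\ge d_1\ge d_2$, where $d_2/n$ has a positive limit. For every $\varepsilon>0$, w.h.p.*

$$\gamma(F)\ge2^{(1/4-\varepsilon)d_2}.$$

### 3.2 Interpretation

**Effect of width:** Behrmann et al. observed experimentally that losing more directions can improve the condition number on the remaining ones. Theorem 8 proves a global form of this trade-off for one random layer. A narrow layer has large preimages, and they account for all of its robustness up to a constant. At intermediate widths the preimages are smaller and fail to do so by an exponential factor. Stability returns at the injectivity threshold.

**Effect of depth:** If $d_1/n$ and $d_2/d_1$ have limits below one, each layer in Theorem 9 has bounded excess robustness by Theorem 8 i). The exponential growth therefore comes from composing them.

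## 4 Conclusion and Outlook

For one ReLU layer, the smallest nonzero singular value of the linearizations has a global meaning. Within a factor $\sqrt2$, it determines how far a robust pair can be from an exact invariance. This links the preimage analysis and the stability analysis of Behrmann et al., and our counterexamples show that the link breaks under saturation, non-monotonicity or a second layer.

We have not determined the exact exponent in Theorem 8 iii), nor the behavior at $\alpha=1$ and $\alpha=\alpha_\star$. Moreover, $\gamma$ is a worst case over all pairs and all scales. Its size on pairs of natural inputs in trained networks remains to be studied.

## A1 Proofs for Section 2

Throughout, $\sigma=\sigma(f)$. If $\phi$ is nondecreasing, then $\phi'>0$ on $O\setminus E$.

**Lemma 10 (Quadratic growth).** *Let $\phi$ be nondecreasing and $\sigma>0$. For each $i$, let $J_i$ be an open interval and $\psi_i:J_i\to[0,\infty)$ a convex function with locally Lipschitz derivative that tends to $\infty$ at each finite endpoint of $J_i$. Assume that*

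*(a) $\psi_i''\ge(\phi')^2$ almost everywhere on $J_i$, and*

*(b) $\psi_i'=0$ on $J_i\setminus O$.*

*Define $G(u)=\sum_i\psi_i(z_i(u))$ on $\Omega=\{u:z_i(u)\in J_i\text{ for all }i\}$. Then for each $x\in\Omega$ there is a minimizer $u$ of $G$ with*

$$\sigma^2\|x-u\|^2\le2\,(G(x)-G(u)).$$

*All minimizers of $G$ lie in one preimage of $f$.*

**Proof.** Consider the maximal solution of $\dot u=-\nabla G(u)$ with $u(0)=x$. Write

$$z_i(t)=z_i(u(t)),\qquad p_i(t)=\psi_i'(z_i(t)),\qquad v(t)=\nabla G(u(t))=\sum_ip_i(t)a_i.$$

Each $p_i$ is locally Lipschitz, and $\dot z_i=-\langle a_i,v\rangle$.

*Step 1: the gradient decays.* For each $c\in E$, the times with $z_i(t)=c$ and $\dot z_i(t)\ne0$ are isolated, hence countable. So at almost every $t$ all $p_i$ are differentiable, and $z_i(t)\notin E$ whenever $\langle a_i,v(t)\rangle\ne0$. At such a time, (a) and the continuity of $\phi'$ off $E$ give

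$$\frac12\frac{d}{dt}\|v\|^2=-\sum_i\dot p_i\dot z_i\le-\sum_{i:\,\langle a_i,v\rangle\ne0}\phi'(z_i)^2\langle a_i,v\rangle^2.\tag{1}$$

Regular inputs are dense, and the last sum is the limit of $\|Df(w)v\|^2$ as regular inputs $w$ tend to $u(t)$.

By (b), $v$ is a linear combination of rows $a_i$ with $z_i(t)\in O$. Since $O$ is open, these indices satisfy $\phi'(z_i(w))>0$ when $w$ is close to $u(t)$. Hence $v$ lies in the row space of $Df(w)$, and $\|Df(w)v\|\ge\sigma\|v\|$. The right side of (1) is therefore at most $-\sigma^2\|v\|^2$, and

$$\|v(t)\|\le e^{-\sigma^2(t-s)}\|v(s)\|\qquad(t\ge s).\tag{2}$$

*Step 2: the trajectory is short.* By (2), the trajectory has finite length, so it has a limit $u$. The bound $\psi_i(z_i(t))\le G(x)$ keeps this limit in $\Omega$. Thus the solution exists for all $t\ge0$, and $\nabla G(u)=0$. By convexity, $u$ is a minimizer. Using (2) again,

$$\|x-u\|^2\le\left(\int_0^\infty\|v\|\right)^2=2\int_0^\infty\|v(s)\|\int_s^\infty\|v(t)\|\,dt\,ds\le\frac2{\sigma^2}\int_0^\infty\|v\|^2.$$

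The last integral equals $G(x)-G(u)$.

*Step 3: minimizers have equal features.* On the segment between two minimizers $u,u'$ the function $G$ is constant, so each of its convex summands is affine. By (a), $\phi'=0$ almost everywhere between $z_i(u)$ and $z_i(u')$. Hence $f(u)=f(u')$. $\square$

**Proof (Theorem 2, Common preimage).** We may assume $\sigma>0$. By convexity, $O=(\tau,\infty)$ for some $\tau\in[-\infty,\infty)$. Put $c_i=\min_{x\in X}z_i(x)$, so that $y_i=\phi(c_i)$, and define

$$q_i(t)=\int_{c_i}^t(t-s)\,\phi'(s)^2\,ds.$$

Then $q_i\ge0$ and $q_i'(t)=\int_{c_i}^t\phi'(s)^2ds$. We distinguish two cases.

- If $\tau=-\infty$ or $c_i\le\tau$, take $J_i=\mathbb R$ and $\psi_i=q_i$. Condition (b) holds because $q_i'(t)=0$ for $t\le\tau$.
- If $-\infty<\tau<c_i$, take $J_i=O$ and
$$\psi_i(t)=q_i(t)+\frac{\max\{c_i-t,0\}^2}{t-\tau}.$$
The added term is convex, has a locally Lipschitz derivative, tends to $\infty$ at $\tau$, and vanishes for $t\ge c_i$. Condition (b) is vacuous.

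In both cases (a) holds, and $X\subset\Omega$. For $c_i\le s\le t$, convexity gives $(t-s)\phi'(s)\le\phi(t)-\phi(s)$. Hence, for $t\ge c_i$,

$$\psi_i(t)\le\int_{c_i}^t(\phi(t)-\phi(s))\,\phi'(s)\,ds=\tfrac12(\phi(t)-y_i)^2.$$

Thus $2G(x)\le\|f(x)-y\|^2$ on $X$. Let $P$ be the preimage containing the minimizers of $G$. Lemma 10 and $G\ge0$ give the claim. $\square$

**Proof (Lemma 3, Local lower bound).** Let $x$ be regular. For $u,u'$ near $x$, the equality $F(u)=F(u')$ is equivalent to $DF(x)(u-u')=0$. For a ReLU network this holds because it is affine there. For a layer it holds because $\phi$ is constant near $z_i(x)$ if $\phi'(z_i(x))=0$, and strictly monotone near $z_i(x)$ otherwise.

Let $v$ be a unit right singular vector of $DF(x)$ with singular value $s>0$. The features of $x+tv$ and $x-tv$ differ by $2ts+o(t)$ as $t\downarrow0$. Since $(x,x)$ is invariant, a nearest invariant pair $(u,u')$ tends to $(x,x)$. So $u-u'\perp v$ for small $t$, and

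$$\langle x+tv-u,v\rangle-\langle x-tv-u',v\rangle=2t.$$

By Cauchy–Schwarz, $\rho(x+tv,x-tv)\ge\sqrt2\,t$. Thus $\gamma(F)\ge1/(\sqrt2s)$, and we let $s$ approach $\sigma(F)$. $\square$

**Proof (Theorem 6, Piecewise linear activations).** Let $\lambda$ and $L$ be the smallest and largest nonzero absolute slopes of $\phi$. There are finitely many linearizations, so $\sigma>0$.

"$\Leftarrow$" Replacing $\phi$ by $-\phi$ if necessary, assume that $\phi$ is nondecreasing. Let $\bar x=(x+x')/2$ and $P_i=\phi^{-1}(f_i(\bar x))$. Each $P_i$ is a plateau or a point of $O$, and $P=\{u:z_i(u)\in P_i\text{ for all }i\}$ is a polyhedron. Write $r_i(t)=\operatorname{dist}(t,P_i)$.

Choose $\eta>0$ so small that each $J_i=\{t:r_i(t)<\eta\}$ satisfies $J_i\setminus P_i\subset O$. The functions

$$\psi_i=\frac{L^2}{2}\,\frac{r_i^2}{1-r_i/\eta}$$

vanish on $P_i$ and have second derivative at least $L^2$ off $P_i$. They satisfy the assumptions of Lemma 10, and $P$ is the set of minimizers of $G$.

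Let $u$ be the projection of $x$ onto $P$, and put $x_t=u+t(x-u)$ for $0<t\le1$. Then $\operatorname{dist}(x_t,P)=t\operatorname{dist}(x,P)$, and convexity gives $r_i(z_i(x_t))\le t\,r_i(z_i(x))$. Apply Lemma 10 to $x_t$ for small $t$, divide by $t^2$, and let $t\downarrow0$. This yields

$$\sigma^2\operatorname{dist}(x,P)^2\le L^2\sum_ir_i(z_i(x))^2.\tag{3}$$

Fix $i$. Let $I$ be the interval between $z_i(x)$ and $z_i(x')$, and let $\delta=|f_i(x)-f_i(x')|$. We claim that there is a set $Q$, either empty or a plateau, with $|I\setminus Q|\le K\delta$, where $K$ depends only on $\phi$. In any case $|I\cap O|\le\delta/\lambda$.

- If $I$ meets at most one plateau, let $Q$ be that plateau, if any. Then $|I\setminus Q|\le\delta/\lambda$.
- Otherwise $\delta\ge\delta_0$, the least gap between plateau values. Since $\phi$ is unbounded, it has at most one unbounded plateau. Let $Q$ be that plateau, if any, and let $\ell$ be the total length of the bounded ones. Then $|I\setminus Q|\le(1/\lambda+\ell/\delta_0)\delta$.

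If the midpoint of $I$ lies in $Q$, then $P_i=Q$ and $r_i(z_i(x))\le|I\setminus Q|$. If it does not, then one half of $I$ misses the interval $Q$, and $r_i(z_i(x))\le|I|/2\le|I\setminus Q|$. Substituting into (3) gives the bound for $x$ with $C_\phi=LK$, and the bound for $x'$ follows by symmetry. For ReLU, $L=K=1$.

"$\Rightarrow$" Suppose first that $\phi$ is monotone and bounded, and take $f=\phi$ on $\mathbb R$. It has two unbounded plateaus with different values. Hence $\rho(-t,t)\to\infty$ as $t\to\infty$, while $|f(t)-f(-t)|$ stays bounded. So $\gamma(f)=\infty$.

Now suppose that $\phi$ is not monotone. Then a whole interval of levels is crossed both upwards and downwards. Choosing a level that is not the value at a kink gives points $x,x'\notin E$ with $\phi(x)=\phi(x')$ and $\phi'(x)>0>\phi'(x')$. Choose $r>0$ such that $\phi$ is affine within distance $2r$ of each. For $0<\varepsilon<r$, put

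$$f(t)=(\phi(t),\phi(t+\varepsilon)).$$

The difference $f_2-f_1$ is positive within distance $r$ of $x$ and negative within distance $r$ of $x'$. Thus $\rho(x,x')\ge r$. On the other hand, $\|f(x)-f(x')\|\le2L\varepsilon$ and $\sigma(f)\ge\lambda$. Hence $\gamma(f)\sigma(f)\ge r\lambda/(2L\varepsilon)$, which is unbounded as $\varepsilon\downarrow0$. $\square$

## A2 Proofs for Section 3

We work on the almost sure event that all square submatrices of the Gaussian matrices are invertible. Two classical facts are needed.

- **(G)** The singular values of a $p\times r$ standard Gaussian matrix with $p\ge r$ lie in $[\sqrt p-\sqrt r-t,\sqrt p+\sqrt r+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(W)** Any $p$ linear forms in general position on $\mathbb R^r$ realize exactly a fraction $2^{1-p}\sum_{j<r}\binom{p-1}{j}$ of the $2^p$ strict sign patterns (Wendel, 1962). The fraction tends to $1$ if $p/r$ has a limit below $2$, and to $0$ if the limit is above $2$. For Gaussian forms it is also the probability that a prescribed pattern occurs.

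The next estimate, at the exponential scale that we use, is due to Shmalo (2026). We include a second moment proof for completeness.

**Lemma 11 (Small square submatrices).** *Let $\Gamma$ be an $M\times k$ standard Gaussian matrix, with $k\to\infty$ and $M/k\to\beta\in(1,\infty)$. Then w.h.p.*

$$\min_{|T|=k}\sigma_{\min}(\Gamma|_T)\le t:=M^3\Big/\binom{M-1}{k-1}.$$

**Proof.** Let $g$ be the last row. For each set $R$ of $k-1$ other rows, let $\nu_R$ be a unit normal to their span. Let $N$ count the sets with $|\langle g,\nu_R\rangle|\le t$. Any such set, together with $g$, gives the required submatrix.

Since $t\to0$, each event has probability $p=(1+o(1))\,2t/\sqrt{2\pi}$. Thus $\mathbb EN$ is of order $M^3$.

Suppose $|R\setminus R'|=j\ge2$. Given the common rows, the two normals span independent uniform lines in a space of dimension $j+1$. Their angle $\theta$ has density proportional to $\sin^{j-1}\theta$. Given the normals, the joint density of their inner products with $g$ is at most $1/(2\pi\sin\theta)$. Both events therefore occur with probability at most $(1+o(1))p^2c_j$, where

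$$c_j=\int_0^{\pi/2}\sin^{j-2}\theta\,d\theta\Big/\int_0^{\pi/2}\sin^{j-1}\theta\,d\theta.$$

The sequence $c_j$ is bounded and tends to $1$. For each fixed $j_0$, the fraction of pairs with $j\le j_0$ tends to zero. The pairs with $j\le1$ contribute at most $M^2\,\mathbb EN$ to $\mathbb EN^2$. Hence $\mathbb EN^2\le(1+o(1))(\mathbb EN)^2$, and $N>0$ w.h.p. by Chebyshev's inequality. $\square$

**Lemma 12 (Rotating a block of rows).** *Let $B$ have $r$ columns and i.i.d. centered Gaussian entries, with $\|B\|$ bounded by a constant w.h.p. Fix a set $Z$ of $M\to\infty$ rows. Suppose that a set $S$ of rows outside $Z$ is selected by a rule depending only on $\ker(B|_Z)$ and the rows outside $Z$, and that w.h.p. $k:=r-|S|=M/2+o(M)$. Then w.h.p. some $T\subset Z$ with $|T|=k$ satisfies*

$$0<\sigma_{\min}(B|_{S\cup T})\le2^{-M+o(M)}.$$

**Proof.** Let $U$ be an independent, uniformly distributed $M\times M$ orthogonal matrix. Form $\widetilde B$ by replacing $B|_Z$ with $U(B|_Z)$. This changes neither the distribution of $B$ nor the selected set $S$, so it suffices to treat $\widetilde B$.

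Condition on $B$. Let the columns of $Q\in\mathbb R^{r\times k}$ be an orthonormal basis of $\ker(B|_S)$. Factor $(B|_Z)Q=YR$, where $Y\in\mathbb R^{M\times k}$ has orthonormal columns and $\|R\|\le\|B\|$. The matrix $UY$ is uniformly distributed among matrices with orthonormal columns. We may therefore write it as $\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. Restricting to vectors in $\ker(B|_S)$ gives

$$\sigma_{\min}(\widetilde B|_{S\cup T})\le\sigma_{\min}\big((UY)|_T\,R\big)\le\frac{\|B\|}{\sigma_{\min}(\Gamma)}\,\sigma_{\min}(\Gamma|_T).$$

By (G), $\sigma_{\min}(\Gamma)\ge1$ w.h.p. Now apply Lemma 11, with $\binom{M-1}{k-1}=2^{M-o(M)}$. Positivity holds because all square submatrices are invertible. $\square$

**Proof (Theorem 8, Gaussian layers).** By Corollary 4, it suffices to estimate $\sigma=\sigma(f)$.

*Part i).* The rows are linearly independent, so deleting rows cannot decrease the smallest nonzero singular value. By (G), $\sigma\ge1-\sqrt\alpha-o(1)$ w.h.p.

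*Part iv).* By (X1), for some $\eta\in(0,1/8]$ every regular input has at least $\lceil(1+\eta)n\rceil$ active neurons w.h.p. Then (X2) gives $\sigma\ge s$.

*Upper bounds on $\gamma$ in ii) and iii).* Put $\omega=\min_{|T|=n}\sigma_{\min}(A|_T)$. Every active set contains, or is contained in, a set of $n$ rows. Hence $\sigma\ge\omega$.

If $\sigma_{\min}(A|_T)\le t$, some row of $A|_T$ is within $t\sqrt n$ of the span of the others. Each of these $n$ distances is distributed as $|N(0,1/n)|$, so this event has probability at most $n^2t$. A union bound over $T$ gives $\omega\ge e^{-nH(\alpha)-o(n)}$ w.h.p.

*Lower bound on $\gamma$ in ii).* Let $T^*$ be the lexicographically first set attaining $\omega$. Multiply the rows by independent uniform signs. This preserves the distribution of $A$ and changes neither $T^*$ nor $\omega$. Given the original matrix, the probability that $T^*$ becomes the active set of a regular input is the fraction in (W). It tends to one because $\alpha<2$. Thus $\sigma=\omega$ w.h.p., and Lemma 11 gives $\omega\le e^{-nH(\alpha)+o(n)}$.

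*Lower bound on $\gamma$ in iii).* Fix $0<\mu<(\alpha_\star-\alpha)/(\alpha_\star-1)$. Let $Z$ consist of the last $M=2\lfloor\mu n/2\rfloor$ rows, and put $V=\ker(A|_Z)$. Given $V$, the other rows define a Gaussian layer on $V$, with ratio

$$\frac{m-M}{n-M}\longrightarrow\frac{\alpha-\mu}{1-\mu}<\alpha_\star.$$

By (X1), this restricted layer w.h.p. has a regular input with fewer than $n-M$ active neurons. It also has one with at least $(m-M)/2$, since $x$ and $-x$ have complementary active sets. A generic path between the two crosses one hyperplane at a time, so every intermediate count occurs. As $\alpha\ge2$, for large $n$ these counts include

$$j=\min\{n-M/2,\lfloor(m-M)/2\rfloor\}=n-M/2+o(n).$$

Let $S$ be the lexicographically first active set of size $j$ of the restricted layer, attained at a regular input $x_0\in V$. It depends only on $V$ and the rows outside $Z$.

The rows in $Z$ vanish at $x_0$ and are linearly independent. A small perturbation of $x_0$ can therefore give them any strict sign pattern while preserving the other signs. So $S\cup T$ is the active set of a regular input of $f$ for every $T\subset Z$. Lemma 12 yields $\sigma\le2^{-\mu n+o(n)}$ w.h.p. Taking $\mu$ close to its upper limit proves the claim. $\square$

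**Proof (Theorem 9, Two narrow Gaussian layers).** We may assume $\varepsilon<1/4$. Put $r=\lfloor d_2/2\rfloor$, let $B$ consist of the first $r$ columns of $A^2$, and fix a set $Z$ of $M=\lfloor(1/2-\varepsilon)r\rfloor$ rows.

We first show that w.h.p. $\ker(B|_Z)$ contains a strictly positive vector. If it does not, separation from the open orthant gives $w\ne0$ with $(B|_Z)^Tw\ge0$. By general position, a small change of $w$ makes all entries strictly positive. This has probability tending to zero by (W), since $r/M$ has a limit above $2$.

Let $h$ be the shortest vector in $\ker(B|_Z)$ with all entries at least one. Let $S$ be the set of rows outside $Z$ that are positive on $h$. The rows outside $Z$ are independent of $h$, so w.h.p.

$$|S|=(d_2-M)/2+o(n)=r-M/2+o(n).$$

Lemma 12 provides $T\subset Z$ such that $B|_{S\cup T}$ is square and invertible, with least singular value at most $2^{-M+o(n)}$.

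Since $B|_Z$ has full row rank, there is a positive vector $h'$ near $h$ such that $Bh'$ is positive on $S\cup T$ and negative elsewhere. Since $A^1$ has full row rank, there is an input $x$ with $A^1x=(h',-1,\dots,-1)$. This input is regular. Apart from zero rows,

$$DF(x)=B|_{S\cup T}\;A^1|_{\{1,\dots,r\}}.$$

This matrix has rank $r$, and its smallest nonzero singular value is at most $2^{-M+o(n)}\|A^1\|$. By (G), $\|A^1\|\le3$ w.h.p. Since $M=(1/4-\varepsilon/2)d_2+O(1)$, Lemma 3 completes the proof. $\square$
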